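# A Cliff in the Worst-Case Last Iterate of Local LMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richtárik and Mahran (2026) proved universal best-iterate rates for two approaches to constrained convex minimization: projection onto deep cuts, and Local LMO at the Polyak radius. We determine how far these rates extend to the last iterate when the gradient is $\vartheta$-Hölder continuous with $0<\vartheta\le1$. Let $L$ be the Hölder constant, $R$ a bound on the initial distance to the solution set, and $G$ the gradient norm at a solution.

Deep cuts have no last-iterate rate: for each $K$ there is a three-dimensional problem on which every choice of deep cuts has error at least $LR^{1+\vartheta}/9$ at step $K$. Local LMO with $G>0$ has a rate, but only beyond a threshold. Suppose $\Lambda=LR^\vartheta/G$ is sufficiently large, and put $K_\star=\Lambda^{2/\vartheta}(\log\Lambda)^{(2-\vartheta)/\vartheta}$. The worst last-iterate error, over all dimensions, is of order $LR^{1+\vartheta}$ for $K\le cK_\star$ and of order $(LR^2G^{1-\vartheta}/K)^{1/(2-\vartheta)}$ for $K\ge CK_\star$. Upper and lower bounds match in both ranges, with constants depending only on $\vartheta$.

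## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathcal X}f(x),$$
considered throughout under the following conditions. All norms are Euclidean.

**Assumption.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex. The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and it attains its minimum $f_\star$ over $\mathcal X$ on a non-empty set $\mathcal X_\star$. For some $\vartheta\in(0,1]$ and $L>0$,
$$D_f(x',x):=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\frac{L}{1+\vartheta}\|x'-x\|^{1+\vartheta}\qquad\forall x,x'\in\mathbb R^d.\tag{1}$$

All minimizers share the same gradient, whose norm we call $G$. We write $\mathcal P(L,G,R)$ for the class of such problems, in any finite dimension, with a starting point $x_0\in\mathcal X$ at distance at most $R$ from $\mathcal X_\star$. Along a run, set $g_k=\nabla f(x_k)$ and $a_k=f(x_k)-f_\star$. A run that reaches $\mathcal X_\star$ stays there.

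We compare two methods. *Local LMO* (Ferris and Zavriev, 1996; Richtárik et al., 2026) takes the step
$$x_{k+1}\in\arg\min\{\langle g_k,x\rangle:\ x\in\mathcal X,\ \|x-x_k\|\le t_k\}.\tag{2}$$
The *Polyak radius* is $a_k/\|g_k\|$, and a radius is *admissible* if it is positive and no larger than this. A *deep-cut method* takes the step
$$x_{k+1}=\operatorname{Proj}_{\mathcal X\cap\mathcal H_k}(x_k),\qquad\mathcal H_k=\{x:\langle g_k,x_k-x\rangle\ge s_k\|g_k\|\},\tag{3}$$
with a depth $s_k$ in the *deep-cut band*
$$a_k\le s_k\|g_k\|\le\inf_{x_\star\in\mathcal X_\star}\langle g_k,x_k-x_\star\rangle.$$
Without constraints, the smallest such depth gives the gradient step of Polyak (1969).

### 1.1 From the best iterate to the last

Richtárik and Mahran (2026, Section 3) showed that (2) with an admissible radius has a unique solution. This solution is a projection of the form (3), in general onto a shallower cut, so the distance to each minimizer never increases. On $\mathcal P(L,G,R)$ they proved that deep-cut methods satisfy
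$$\min_{k\le K}a_k\le\frac{LR^{1+\vartheta}}{1+\vartheta}K^{-\frac{1+\vartheta}2},\tag{4}$$
and that Local LMO at the Polyak radius satisfies
$$\min_{k\le K}a_k\le\max\Big\{\tfrac{25}2LR^{1+\vartheta}K^{-\frac{1+\vartheta}2},\ 25\rho_K,\ 25\,GR\,K^{-\frac1{2-\vartheta}}\Big\},\qquad\rho_K:=\Big(\frac{LR^2G^{1-\vartheta}}K\Big)^{\frac1{2-\vartheta}}.\tag{5}$$

Can the minimum over $k$ be removed? The best iterate is easy to store, so this is a question about stability: does a method keep the accuracy it has reached? Neither method is a descent method, but both approach every minimizer monotonically, and both tie their steps to the current gap.

The answer reverses the ranking suggested by (4) and (5). The short steps that slow Local LMO down when $G>0$ eventually make it stable, whereas deep cuts can lose any accuracy they have reached.

### 1.2 Contributions

- **No last-iterate rate for deep cuts (Theorem 1).** For every $K$ and every $G\ge0$, one problem in $\mathbb R^3$ forces $a_K\ge LR^{1+\vartheta}/9$ for all depths in the band, although the earlier gaps are as small as we please.

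- **A point of no return for Local LMO (Theorem 2).** If $G>0$, then below an explicit level the gap can never more than double, whatever admissible radii are used.

- **The order of the threshold (Theorem 3).** For large $\Lambda=LR^\vartheta/G$, this level is optimal up to a constant factor. We obtain the worst-case last-iterate error at the Polyak radius, up to constants, for all $K$ outside a window of constant ratio. In the smooth case it falls from order $LR^2$ to order $LR^2/K$ at $K\asymp\Lambda^2\log\Lambda$.

The hard problems depend on $K$, and those in Theorem 3 have dimension of order $K$.

## 2 Related Literature

**Local LMO.** Richtárik et al. (2026) bound the best or the averaged iterate at the Polyak radius. Their last-iterate guarantees use other radii, such as a backtracking rule that knows $L$ and enforces descent. The closest work is Richtárik and Mahran (2026). Our upper bounds use their estimate (5), their monotonicity of distances, and the following inequality from their Appendix C:
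$$\|\nabla f(x)-\nabla f(x_\star)\|^{1+\vartheta}\le2L\,(f(x)-f_\star)^\vartheta\qquad(x\in\mathcal X,\ x_\star\in\mathcal X_\star).\tag{6}$$

**The Polyak stepsize.** Without constraints, Orabona and D'Orazio (2025) obtain the best-iterate exponent in (4), and He et al. (2025) show that it is tight. For Lipschitz objectives, Zamani and Glineur (2024) give a last-iterate rate of order $K^{-1/4}$ for Polyak steps. Section 4 shows that no such rate can hold if the step is normalized by the current subgradient and the norm of that subgradient may become arbitrarily small. This is the situation studied here.

**Last iterates with prescribed stepsizes.** Our proof of Theorem 2 is a weighted form of the suffix-averaging argument of Shamir and Zhang (2013). Harvey et al. (2019) showed that the logarithm in that argument is necessary for the subgradient method, and Zamani and Glineur (2025) found exact rates. We borrow from Harvey et al. the idea of storing past steps in fresh coordinates and weighting them harmonically.

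With prescribed steps, this idea costs a logarithmic factor in the error. Here the error feeds back into the radius. The logarithm then appears in the location of a threshold, and the loss in the error is polynomial.

That one long step can spoil the next iterate is familiar from work on anytime stepsize schedules (Kornowski and Shamir, 2024; Tsai et al., 2026). Our difficulty is to make an adaptive method take such a step.

**Convex interpolation.** We smooth piecewise affine functions with the convex-envelope construction of Azagra et al. (2018). Lemma 4 states and proves the version we need.

## 3 Theory

Write $p=1+\vartheta$ and $q=1+1/\vartheta$, so that $q\ge2$ and $\vartheta q=p$. This section gives the statements and the main ideas. Complete proofs are in the appendix.

### 3.1 Deep cuts have no last-iterate rate

**Theorem 1.** *Let $\vartheta\in(0,1]$, $L,R,\varepsilon>0$, $G\ge0$ and $K\ge1$. There is a problem in $\mathcal P(L,G,R)$, with $\mathcal X$ a half-space of $\mathbb R^3$, on which every run of (3) with depths in the deep-cut band satisfies*
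$$\max_{k<K}a_k\le\varepsilon\qquad\text{and}\qquad a_K\ge\tfrac19LR^{1+\vartheta}.$$

*Proof sketch.* The iterates turn around the minimizer by projecting onto successive lines in a plane. The first $K-1$ turns are tiny and the last is about $45^\circ$. Multiplying the planar objective by a small constant leaves this trajectory unchanged, so the trajectory uses almost none of the Hölder constant. The rest is spent on a term that vanishes at the first $K$ points and is large at the last. ∎

The order is the worst possible. Since $x_K$ lies in a deep cut and no step is longer than $R$, one always has $a_K\le D_f(x_K,x_{K-1})\le LR^p/p$.

### 3.2 A point of no return for Local LMO

**Theorem 2.** *Let $\vartheta\in(0,1]$ and $G>0$. Run Local LMO with any admissible radii on a problem in $\mathcal P(L,G,R)$. Suppose $\varepsilon>0$ satisfies*
$$64\,L\varepsilon^\vartheta\log\Big(3+\frac{5GR}\varepsilon\Big)\le G^{1+\vartheta}.\tag{7}$$
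*If $a_m\le\varepsilon$ for some $m$, then $a_k\le2\varepsilon$ for all $k\ge m$.*

*Proof sketch.* While the gap is at most $2\varepsilon$, inequality (6) keeps $\|g_k\|$ close to $G$. The steps then have length $O(\varepsilon/G)$, and the linear model errs by $O(L(\varepsilon/G)^p)$. Comparing the iterates with earlier iterates shows that these errors accumulate only logarithmically. ∎

In particular, when $G>0$ the bound (5) holds for the last iterate, up to a factor of two, for all sufficiently large $K$.

### 3.3 The threshold

Let $E_K$ be the supremum of $a_K$ over $\mathcal P(L,G,R)$ for Local LMO at the Polyak radius. For $G>0$ and $LR^\vartheta>G$, define
$$\Lambda=\frac{LR^\vartheta}G,\qquad K_\star=\Lambda^{2/\vartheta}(\log\Lambda)^{(2-\vartheta)/\vartheta},\qquad\varepsilon_\star=\Big(\frac{G^{1+\vartheta}}{L\log\Lambda}\Big)^{1/\vartheta}.$$

**Theorem 3.** *For each $\vartheta\in(0,1]$ there are constants $\Lambda_0,c,C>0$ such that the following hold whenever $\Lambda\ge\Lambda_0$.*

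1. *If $1\le K\le cK_\star$, then $cLR^{1+\vartheta}\le E_K\le2LR^{1+\vartheta}$.*
2. *If $K\ge CK_\star$, then $c\rho_K\le E_K\le50\rho_K$.*
3. *Condition (7) holds for all $0<\varepsilon\le c\varepsilon_\star$. In contrast, some run at the Polyak radius on a problem in $\mathcal P(L,G,R)$ starts with $a_0\le C\varepsilon_\star$ and later has gap at least $cLR^{1+\vartheta}$.*

*Proof sketch.* The main work is the lower bound in part 1. Choose units in which $G=1$ and $L$ is a constant. To take a step of length comparable to $R$, the method is shown a gradient close to zero. Hölder continuity forces the corresponding linearization to lie below $f_\star$ at every point with a small gap. The run must therefore both raise its gap and travel far from its earlier iterates. It does so in four phases.

- *Waiting.* It spends almost all $K$ steps at a gap of order $(\log R)^{-1/\vartheta}$.
- *Climbing.* Past steps raise later function values. A larger gap gives longer steps, which speed up the rise, and the gap reaches order one.
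- *Hopping.* The iterate repeatedly leaves the boundary of $\mathcal X$ and returns to it. On each return, the oracle spends its unused radius moving along the boundary. These moves add up to a distance of order $R$.
- *Jumping.* A nearly flat piece becomes active, and one step of length of order $R$ ends where $f$ is large. ∎

Between $cK_\star$ and $CK_\star$, the worst-case error thus drops by a factor of order $\Lambda^{1+1/\vartheta}(\log\Lambda)^{1/\vartheta}$. We have not optimized the constants, and the value of $\Lambda_0$ given by the proof is very large. At the excluded endpoint $\vartheta=0$, the drop never occurs if $L>G$ (Remark 5).

## 4 A Worked Example

The first and last phases can be computed by hand in a piecewise linear model. Let $\beta=K^{-1/2}$ and
$$f(u,w,z)=\max\Big\{0,\ w,\ \tfrac\beta2(u-w),\ \max_{0\le j<K-1}(\beta u-z_j)\Big\}.$$
This function is $\sqrt2$-Lipschitz and has a minimizer at the origin. Start at $(1,0,0)$ and take unconstrained Polyak steps, using the gradient of an active piece.

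Each of the first $K-1$ steps brings one piece $\beta u-z_j$ to zero and divides $u$ by $1+\beta^2$. The gap is at most $K^{-1/2}$ throughout. Then $\frac\beta2(u-w)$ is the only positive piece, and the next step projects onto $\{u=w\}$. Hence
$$f(x_K)=\tfrac12(1+1/K)^{-(K-1)}\ge\frac1{2e}.$$

Under (1) with $G>0$, inequality (6) rules out such a flat piece once the gap is small. The climbing and hopping phases show that the run can still return to a state where the jump is possible, for a further polylogarithmic factor in time.

## 5 Conclusion

For $0<\vartheta\le1$, the guarantee (4) has no last-iterate counterpart. The guarantee (5) has one when $G>0$. For large $\Lambda$ it takes effect after order $K_\star$ steps, and before that the worst case is of the same order as the trivial bound.

We have not determined the behavior inside the window $[cK_\star,CK_\star]$. It also remains open whether the logarithm in $K_\star$ is needed in fixed dimension.

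# Appendix

## A Proof of Theorem 1: deep cuts have no last-iterate rate

**Proof outline.** Lemma 4 turns affine pieces into a Hölder-smooth function. We apply it to pieces whose Polyak steps follow a prescribed polygon.

### A.1 Smoothing affine pieces

Fix $\mu>0$ and finitely many affine functions $\ell_i$, called *pieces*. We say that $\ell_i$ *wins at* $x$ if
$$\ell_i(x)-\ell_j(x)\ge\mu\,\|\nabla\ell_i-\nabla\ell_j\|^q\qquad\text{for all }j.$$

**Lemma 4.** *Suppose some piece wins somewhere. Then there is a convex differentiable function $F\ge\max_j\ell_j$ that satisfies (1) with constant $2\mu^{-\vartheta}$, and such that $F(x)=\ell_i(x)$ and $\nabla F(x)=\nabla\ell_i$ whenever $\ell_i$ wins at $x$.*

*Proof.* Put $H=\mu^{-\vartheta}$. For each pair $(i,x)$ with $\ell_i$ winning at $x$, let
$$P_{i,x}(\xi)=\ell_i(\xi)+\tfrac Hp\|\xi-x\|^p.$$
Young's inequality gives $\Delta s\le\frac Hps^p+\mu\Delta^q$ for $\Delta,s\ge0$. Hence $P_{i,x}\ge\ell_j$ for every $j$.

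Let $F(\xi)$ be the infimum of $\sum_l\lambda_lP_l(\xi_l)$ over all finite convex combinations $\xi=\sum_l\lambda_l\xi_l$ and all choices of the $P_l$ among these functions. Then $F$ is convex and $\max_j\ell_j\le F\le P_{i,x}$. This gives the claimed values and gradients.

Since $p\le2$,
$$\|\xi+h\|^p+\|\xi-h\|^p\le2(\|\xi\|^2+\|h\|^2)^{p/2}\le2\|\xi\|^p+2\|h\|^p.$$
Shifting every $\xi_l$ by $\pm h$ therefore yields
$$F(\xi+h)+F(\xi-h)-2F(\xi)\le\tfrac{2H}p\|h\|^p.$$
A convex function with this property is differentiable. The left side equals $D_F(\xi+h,\xi)+D_F(\xi-h,\xi)$, and both terms are nonnegative, so (1) follows. ∎

We also use the function $w\mapsto w_+^p/p$, where $w_+=\max\{w,0\}$. It satisfies (1) with constant $1$, and its value and derivative vanish for $w\le0$.

### A.2 Proof of Theorem 1

**Step 1: The polygon.** In the plane with coordinates $(u,w)$, choose angles
$$-0.01=\phi_0<\dots<\phi_{K-1}<0,\qquad\phi_K=\pi/4.$$
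Put $\bar x_0=R(\cos\phi_0,\sin\phi_0)$ and
$$\nu_k=(\sin\phi_{k+1},-\cos\phi_{k+1}),\qquad\bar x_{k+1}=\bar x_k-\langle\nu_k,\bar x_k\rangle\nu_k.$$
Then $\bar x_k$ has polar angle $\phi_k$. So $\langle\nu_j,\bar x_k\rangle=\|\bar x_k\|\sin(\phi_{j+1}-\phi_k)$ is positive for $j\ge k$ and nonpositive for $j<k$. Also,
$$\|\bar x_K\|=R\prod_{k<K}\cos(\phi_{k+1}-\phi_k)\ge R\cos(\pi/4+0.01),$$
so the $w$-coordinate of $\bar x_K$ exceeds $0.49R$.

**Step 2: The objective.** Consider the pieces $\ell_\star=0$ and $\ell_k(x)=\delta\omega_k(\langle\nu_k,x\rangle-\tau)$ for $k<K$. We choose the parameters in order.

First take $1=\omega_0>\omega_1>\dots>0$ decreasing so fast that, when $\tau=0$, the piece $\ell_k$ is strictly the largest at $\bar x_k$.

Next let $B_k$ be the closed ball of radius $K\tau$ around $\bar x_k$. Take $\tau>0$ so small that, for each $k<K$, the piece $\ell_k$ is strictly the largest on $B_k$ and $w<0$ there, while $w\ge0.49R$ on $B_K$. At the origin, $\ell_\star$ is strictly the largest.

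Finally, fix $\mu$ by $2\mu^{-\vartheta}=L/100$. Differences between pieces scale as $\delta$, whereas the margins required for winning scale as $\delta^q$. For small $\delta$, therefore, $\ell_\star$ wins at the origin, and $\ell_k$ wins and is at most $\varepsilon$ on $B_k$.

With $F$ from Lemma 4, set
$$f(u,w,y)=F(u,w)+0.99\,\tfrac Lp\,w_+^p+Gy,\qquad\mathcal X=\{y\ge0\},\qquad x_0=(\bar x_0,0).$$
The origin is a minimizer, $f_\star=0$, and the problem belongs to $\mathcal P(L,G,R)$.

**Step 3: Every run follows the polygon.** Identify the plane with $\{y=0\}$. Suppose $x_k$ lies in it and $\|x_k-\bar x_k\|\le k\tau$, where $k<K$. Then $g_k=(\delta\omega_k\nu_k,G)$, and every depth in the band satisfies
$$\langle\nu_k,x_k\rangle-\tau\le s':=\frac{s_k\|g_k\|}{\delta\omega_k}\le\langle\nu_k,x_k\rangle.$$
Setting $y$ to zero keeps a point of $\mathcal X\cap\mathcal H_k$ in that set and does not increase its distance to $x_k$. Hence $x_{k+1}=x_k-s'\nu_k$. This point is within $\tau$ of the orthogonal projection of $x_k$ onto $\nu_k^\perp$, so $\|x_{k+1}-\bar x_{k+1}\|\le(k+1)\tau$.

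By induction, $x_k\in B_k$ for all $k\le K$. Thus $a_k\le\varepsilon$ for $k<K$, and
$$a_K\ge0.99\,\tfrac Lp(0.49R)^p\ge\tfrac19LR^p.\qquad∎$$

**Remark 5 (the endpoint $\vartheta=0$).** Let $\vartheta=0$ and $L>G$, and put $L'=L-G-2\delta$. Convolve
$$\max\{Gy,\ell_0,\dots,\ell_{K-1}\}+L'(w-\tau)_+$$
with a smooth symmetric probability kernel of small support. This does not decrease the function, and it leaves the function unchanged near the origin and near $B_0,\dots,B_{K-1}$. Any two gradients differ by at most $L$, so (1) holds. The gradients at $x_0,\dots,x_{K-1}$ have no $y$-component, so Local LMO at the Polyak radius follows the polygon as in Step 3. For small $\delta$ and $\tau$, this gives $E_K\ge(L-G)R/3$ for every $K$.

## B Proof of Theorem 2: a point of no return

**Proof outline.** We write each step as a projected gradient step. We then bound weighted averages of the gaps that precede the first violation.

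**Lemma 6.** *For a Local LMO step with an admissible radius, there is $\eta_k>0$ such that $\|x_{k+1}-x_k\|\le\eta_k\|g_k\|$ and, for all $x\in\mathcal X$,*
$$2\eta_k\big(f(x_{k+1})-f(x)-Lt_k^p\big)\le\|x_k-x\|^2-\|x_{k+1}-x\|^2.\tag{8}$$

*Proof.* The feasible point $x_k$ lies in the interior of the ball in (2). So there is a multiplier $\lambda\ge0$ such that $x_{k+1}$ minimizes $\langle g_k,x\rangle+\frac\lambda2\|x-x_k\|^2$ over $\mathcal X$.

If $\lambda>0$, set $\eta_k=1/\lambda$. If $\lambda=0$, then
$$\langle g_k,x_k-x_{k+1}\rangle\ge\langle g_k,x_k-x_\star\rangle\ge a_k\ge t_k\|g_k\|.$$
This forces $x_{k+1}=x_k-t_kg_k/\|g_k\|$, and we set $\eta_k=t_k/\|g_k\|$.

In both cases $x_{k+1}=\operatorname{Proj}_{\mathcal X}(x_k-\eta_kg_k)$, which gives the bound on the step. The projection inequality bounds $2\eta_k\langle g_k,x_{k+1}-x\rangle$ by the right side of (8). Convexity gives
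$$\langle g_k,x_{k+1}-x\rangle\ge f(x_{k+1})-f(x)-D_f(x_{k+1},x_k),$$
and (1) completes the proof. ∎

*Proof of Theorem 2.* Suppose $n>m$ is the first index with $a_n>2\varepsilon$. Increasing $m$ if necessary, assume $a_k>\varepsilon$ for $m<k\le n$. Put
$$\mathcal L=\log(3+5GR/\varepsilon)\ge1,\qquad\delta=L(4\varepsilon/G)^p.$$
By (7), $\delta\le\varepsilon/(4\mathcal L)$.

**Step 1: The steps are short.** If $a_k\le3\varepsilon$, then (6) and (7) give $\|g_k-\nabla f(x_\star)\|^p\le\frac6{64}G^p\le(G/2)^p$. Hence $G/2\le\|g_k\|\le3G/2$.

For $m\le k<n$ it follows that $t_k\le4\varepsilon/G$, and so $Lt_k^p\le\delta$. A step of (2) does not increase the linear model, so $a_n\le a_{n-1}+\delta\le3\varepsilon$. The gradient bounds therefore hold at $k=n$ too.

**Step 2: The averages grow slowly.** For $m\le j<n$, define
$$T_j=\sum_{k=j}^{n-1}\eta_k,\qquad A_j=\frac1{T_j}\sum_{k=j}^{n-1}\eta_ka_{k+1},$$
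and let $T_n=0$. Sum (8) over $m\le k<n$, with $x$ the minimizer nearest to $x_0$. This gives $2T_m(\varepsilon-\delta)\le R^2$, so $T_m\le R^2/\varepsilon$.

Summing (8) over $j\le k<n$ with $x=x_j$ gives $A_j\le a_j+\delta$. Hence, for $j\le n-2$,
$$A_{j+1}-A_j=\frac{\eta_j}{T_j}(A_{j+1}-a_{j+1})\le\delta\,\frac{\eta_j}{T_j}\le\delta\log\frac{T_j}{T_{j+1}}.$$
Consequently, $A_j\le\varepsilon+\delta\,(1+\log(T_m/T_j))$ for all $m\le j<n$.

**Step 3: Contradiction.** Let $j\ge m$ be the smallest index with $T_{j+1}\le\varepsilon/(9G^2)$. Then $T_m/T_j\le\max\{1,9G^2R^2/\varepsilon^2\}$, so
$$A_j\le\varepsilon+2\delta\mathcal L\le\tfrac32\varepsilon.$$
For $j\le k<n$ we have $\|x_n-x_{k+1}\|\le\frac32GT_{j+1}$. By convexity at $x_n$,
$$a_{k+1}\ge a_n-\tfrac94G^2T_{j+1}\ge a_n-\varepsilon/4.$$
Thus $a_n\le A_j+\varepsilon/4<2\varepsilon$, a contradiction. ∎

## C Proof of Theorem 3: the threshold

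**Proof outline.** Section C.1 proves the upper bounds. Section C.2 builds the waiting and climbing phases. Section C.3 gives two instances that need no climbing, and Section C.4 gives the full four-phase instance. Section C.5 restores the parameters $L,G,R$.

### C.1 Upper bounds

Let $x_\star$ be the minimizer nearest to $x_0$. Then $\|x_K-x_\star\|\le R$, and (1) gives $a_K\le GR+LR^p\le2LR^p$ when $\Lambda\ge1$.

For the other bounds, rescale the objective and the variable so that $L=G=1$, and assume $\Lambda\ge e$. Then $R=\Lambda^{1/\vartheta}$ and $\varepsilon_\star=(\log\Lambda)^{-1/\vartheta}\le1$. For $\varepsilon\le c\varepsilon_\star$ with $c\le1$,
$$\varepsilon^\vartheta\log(3+5R/\varepsilon)\le c^\vartheta/\vartheta+\varepsilon^\vartheta\log(8/\varepsilon).$$
Since $\varepsilon\le c$, the right side is at most $1/64$ when $c$ is small. This proves the first claim of part 3.

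For $K\ge R^2$, the maximum in (5) equals $25\rho_K$, because $R\ge1$ and $p/2\ge1/(2-\vartheta)$. Moreover,
$$\rho_K=\varepsilon_\star(K_\star/K)^{1/(2-\vartheta)}.$$
So for $K\ge CK_\star$ with $C$ large, Theorem 2 applies with $\varepsilon=25\rho_K$. It gives $E_K\le50\rho_K$.

### C.2 Waiting and climbing

We use coordinates $y,u,v,w,z_{-1},z_0,\dots,z_{n-1}$, regarded as linear functions. The unit vectors for $y$, $u$ and $z_j$ are $e_y$, $e_u$ and $e_j$. The feasible set is $\mathcal X=\{y\ge0\}$.

On this set the oracle is explicit. Let $x$ have height $Y=y(x)\ge0$, and let $h\ne0$ be the component of $g$ orthogonal to $e_y$. If $x-tg/\|g\|$ is feasible, it solves (2). Otherwise the solution lies on $\{y=0\}$, since a solution with $y>0$ would be optimal over the whole ball. In that case the solution is
$$x-Ye_y-\sqrt{t^2-Y^2}\;h/\|h\|.\tag{9}$$

Fix $\mu=4^{-q}/200$. All our pieces will have gradients of norm at most $2$. So *a lead of $1/200$ over another piece always meets the winning inequality for that pair.*

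One piece will be $\ell_\star=y$, and it will win at the origin. Given the pieces, we take $F$ from Lemma 4 and set
$$f=F+w_+^p/p.\tag{10}$$
Then the origin is a minimizer, $f_\star=0$ and $G=1$, and (1) holds with constant $L_0=2\mu^{-\vartheta}+1$. At a point with $w=0$ where a piece wins, that piece determines the step at the Polyak radius.

**The recursion.** Fix $r\ge64$, $\alpha_0\in(0,1]$, and integers $0\le n_0\le n$ and $M\ge1$ such that
$$n_0\le\tfrac18r^2\alpha_0^{\vartheta-2},\qquad\text{and, if }n>n_0,\qquad M+n-n_0\le(r/128)^2.\tag{11}$$
Put $\beta=\alpha_0/r$, $d_{-1}=\alpha_0$, $c_{-1}=0$ and $x_0=re_u+d_{-1}e_{-1}$. Given $x_k$ and coefficients $c_0,\dots,c_{k-1}\ge0$, define
$$\psi_k=\beta u+\sum_{0\le j<k}c_jz_j,\qquad S_k=\|\nabla\psi_k\|^2,\qquad\alpha_k=\psi_k(x_k),\qquad\gamma_k=\tfrac14\alpha_k^\vartheta.$$
For $k<n$, define also
$$\ell_k=y+\psi_k+\gamma_k\big(\tfrac12(z_{k-1}-d_{k-1})-z_k\big),\qquad h_k=\nabla\ell_k-e_y,$$
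$$\eta_k=\frac{\alpha_k}{\|h_k\|\sqrt{1+\|h_k\|^2}},\qquad x_{k+1}=x_k-\eta_kh_k,\qquad d_k=\eta_k\gamma_k.$$

Along these points $y=v=w=0$, the coordinate $u$ decreases, and
$$z_j(x_k)=\begin{cases}0,&k\le j,\\ d_j,&k=j+1,\\ d_j-\frac12d_{j+1}-c_j\sum_{i=j+1}^{k-1}\eta_i,&k\ge j+2.\end{cases}\tag{12}$$
Thus $\ell_k(x_k)=\alpha_k$. By (9), $x_{k+1}$ is the step at the Polyak radius determined by $\ell_k$. Expanding $\psi_{k+1}(x_{k+1})$ gives
$$\alpha_{k+1}=\alpha_k+d_k\big(c_k-\tfrac12c_{k-1}-S_k/\gamma_k\big).\tag{13}$$

It remains to choose the $c_k$. In the *waiting phase*, $k<n_0$, take $c_k=0$. In the *climbing phase*, $n_0\le k<n$, write $m_k=M+n-k$ and choose $c_k$ in (13) so that
$$\alpha_{k+1}=\min\Big\{1,\ \alpha_k\Big(1+\frac{\alpha_k^\vartheta}{200\,m_k}\Big)\Big\}.\tag{14}$$

**Lemma 7.** *The recursion is well defined, all $c_k$ are nonnegative, and the following hold.*

1. *For $0\le k<n$, we have $\|h_k\|\le\frac54\gamma_k$ and $\frac34\alpha_k\le d_k\le\alpha_k\le1$.*
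2. *For $k\le n_0$, we have $\alpha_0/2\le\alpha_k\le\alpha_0$.*
3. *If $n>n_0$, then $S_k\le\gamma_k^2/(256m_k)$ for $n_0\le k\le n$, and $c_k\le\gamma_k/(16m_k)$ for $n_0\le k<n$.*
4. *For all $j\ge0$ and $k\le n$, we have $z_j(x_k)\ge0$ and $0.4r\le u(x_k)\le r$.*

*Proof.* Suppose $0<\alpha_k\le1$ and $S_k\le\gamma_k^2/64$. Then
$$\gamma_k\le\|h_k\|\le\big(\tfrac{\sqrt5}2+\tfrac18\big)\gamma_k\le\tfrac54\gamma_k\le\tfrac5{16},$$
which implies part 1 at index $k$. We verify these two conditions by induction.

*Waiting.* If $\alpha_0/2\le\alpha_k\le\alpha_0$, then $\gamma_k\ge\alpha_0/8\ge8\beta=8\sqrt{S_k}$. By (13),
$$0\le\alpha_k-\alpha_{k+1}=d_k\beta^2/\gamma_k\le4\alpha_0^{3-\vartheta}/r^2.$$
By (11), the total decrease is at most $\alpha_0/2$. This proves part 2.

*Climbing.* The bound on $S_{n_0}=\beta^2$ follows from (11) and $\gamma_{n_0}\ge\alpha_0/8$. In this phase $\gamma_k$ is nondecreasing and $m_k$ is decreasing. Hence, inductively,
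$$0\le c_k=\frac{\alpha_{k+1}-\alpha_k}{d_k}+\frac{c_{k-1}}2+\frac{S_k}{\gamma_k}\le\Big(\frac2{75}+\frac1{32}+\frac1{256}\Big)\frac{\gamma_k}{m_k}\le\frac{\gamma_k}{16m_k},$$
$$S_{k+1}=S_k+c_k^2\le\frac{\gamma_k^2}{256}\Big(\frac1{m_k}+\frac1{m_k^2}\Big)\le\frac{\gamma_{k+1}^2}{256\,m_{k+1}}.$$
This proves parts 1 and 3.

*Part 4.* In the climbing phase, (14) gives $\alpha_{k+1}/\alpha_k\le\sqrt{m_k/m_{k+1}}$. Also $\eta_i\le\alpha_i/\gamma_i$. So for $j\ge n_0$,
$$c_j\sum_{j<i<n}\eta_i\le\frac1{16m_j}\sum_{j<i<n}\alpha_j\sqrt{\frac{m_j}{m_i}}\le\frac{\alpha_j}8.$$
For $j<n_0$ the left side is zero. In both phases $\alpha_{j+1}\le1.01\alpha_j$, so the last case of (12) is at least $(0.75-0.505-0.125)\alpha_j>0$.

Finally, $u(x_{n_0})=\alpha_{n_0}/\beta\ge r/2$. Since $\eta_k\le4$, climbing lowers $u$ by at most $4\beta(n-n_0)\le r/10$. ∎

**Lemma 8.** *For $0\le j<n$ and $0\le k\le n$,*
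$$\ell_j(x_k)\le\alpha_k-\tfrac3{64}\alpha_j^p\quad(j>k),\qquad\ell_j(x_k)\le\min\{\alpha_j,\alpha_k\}-\tfrac3{64}\alpha_j^p\quad(j<k).\tag{15}$$
*Among the pieces $\ell_\star,\ell_0,\dots,\ell_{n-1}$, the piece $\ell_k$ wins at $x_k$ for each $k<n$, and $\ell_\star$ wins at the origin.*

*Proof.* Note that $d_{j-1}\ge\alpha_j/2$ for all $0\le j<n$. If $j>k$, then (12) gives
$$\ell_j(x_k)=\alpha_k-\tfrac12\gamma_jd_{j-1}\le\alpha_k-\tfrac1{16}\alpha_j^p.$$

Now let $j<k$. We have $\psi_j(x_k)\le\alpha_k$ because the coordinates $z_i$, $i\ge0$, are nonnegative. We also have $\psi_j(x_k)\le\alpha_j$, because no coordinate occurring in $\psi_j$ increases after time $j$. By (12) and $z_j(x_k)\ge0$, the last term of $\ell_j(x_k)$ is at most $-\gamma_jd_j/4\le-\frac3{64}\alpha_j^p$. This proves (15).

For distinct $j,k<n$, Lemma 7 gives $\|\nabla\ell_k-\nabla\ell_j\|^q\le\max\{\alpha_j,\alpha_k\}^p$. There are two cases.

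- If $\alpha_j\ge\alpha_k/2$, then by (15) the lead of $\ell_k$ over $\ell_j$ at $x_k$ is at least $\frac3{256}\max\{\alpha_j,\alpha_k\}^p$.
- If $\alpha_j<\alpha_k/2$, then $j<k$, by part 2 of Lemma 7 and (14). The lead is then at least $\alpha_k-\alpha_j\ge\alpha_k^p/2$.

The lead of $\ell_k$ over $\ell_\star$ at $x_k$ is $\alpha_k\ge\|h_k\|^q$. At the origin, $\ell_\star$ leads $\ell_j$ by $\frac12\gamma_jd_{j-1}\ge\alpha_j^p/16\ge\|h_j\|^q/16$. ∎

### C.3 Two instances without climbing

**Instance I, for $K\ge r^2/8$.** Take $n=n_0=K+1$ and $\alpha_0=(r^2/(8n))^{1/(2-\vartheta)}$. By Lemma 8, Local LMO on (10) visits $x_0,\dots,x_K$, and
$$a_K=\alpha_K\ge\frac12\Big(\frac{r^2}{16K}\Big)^{1/(2-\vartheta)}.\tag{16}$$

**Instance II, for $1\le K\le r^2/8$.** Take $n=n_0=K-1$ and $\alpha_0=1$, and add the piece
$$\ell^\to=\beta(u-w)-\tfrac1{200}.$$
At the origin and at each $x_k$ with $k<n$, it lies $1/200$ below the winner. At $x_n$, every other piece is at most $\alpha_n-3/256$ by (15), so $\ell^\to$ wins there.

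The gradient of $\ell^\to$ has no $y$-component, so the last step is an unconstrained Polyak step. It ends at $w=\ell^\to(x_n)/(2\beta)\ge r/5$. Hence $a_K\ge(r/5)^p/p$.

### C.4 Hopping and jumping

**Instance III.** In this subsection $r$ is sufficiently large in terms of $\vartheta$. Put
$$\alpha_0=(10^{-5}\vartheta\log r)^{-1/\vartheta},\qquad M=\lceil r^{1.9}\rceil,\qquad N=\lfloor r^{0.8}/40\rfloor.$$
Let $K$ be any integer with
$$\tfrac18r^2\le K\le\tfrac18r^2\alpha_0^{\vartheta-2},\tag{17}$$
and take $n=K-2N-1$ and $n_0=n-\lceil r^{1.95}\rceil$. Then $n_0\ge0$ and (11) holds.

**Step 1: The climb reaches $\alpha_n=1$.** Otherwise, the minimum in (14) is always attained by its second term. Since $(1+s)^{-\vartheta}\le1-\vartheta s/2$ for $s\in[0,1]$, each climbing step then lowers $\alpha_k^{-\vartheta}$ by at least $\vartheta/(400m_k)$.

For large $r$ we have $\sum_{n_0\le k<n}1/m_k\ge\frac1{25}\log r$. So the total decrease is at least $10^{-4}\vartheta\log r=10\alpha_0^{-\vartheta}$. This is impossible, because $\alpha_{n_0}^{-\vartheta}\le2\alpha_0^{-\vartheta}$.

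Write $\psi=\psi_n$. The function $\alpha\mapsto\alpha-\frac3{64}\alpha^p$ is increasing on $[0,1]$, so Lemmas 7 and 8 give
$$\psi(x_n)=1,\qquad\|\nabla\psi\|^2\le r^{-1.9},\qquad c_j\le r^{-1.9},\qquad\ell_j(x_n)\le1-\tfrac3{64}\quad(0\le j<n).\tag{18}$$

**Step 2: The hops.** Put $\sigma=r^{-0.5}$ and $\nu=r^{-1.1}$, and add the pieces
$$\ell^\uparrow=\psi-\sigma y-\tfrac1{50},\qquad\ell^\downarrow=(1+6\sigma)\big(y+\nu(u-v-r/10)\big).$$
Let $b_0=x_n$. For $0\le i<N$, let $b_i'$ be the step from $b_i$ determined by $\ell^\uparrow$, and let $b_{i+1}$ be the step from $b_i'$ determined by $\ell^\downarrow$. We show by induction that $y(b_i)=0$ and that all these points satisfy
$$0.99\le\psi\le1,\qquad r/5\le u-v\le r.\tag{19}$$
This holds at $b_0$ by (18) and Lemma 7.

The step from $b_i$ raises $y$, so it is unconstrained:
$$b_i'=b_i-\eta\nabla\ell^\uparrow,\qquad\eta=\frac{\ell^\uparrow(b_i)}{\|\nabla\psi\|^2+\sigma^2}\in[r/2,\,r].$$
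At $b_i'$ we therefore have
$$Y:=y\in[\tfrac12r^{0.5},\,r^{0.5}],\qquad\Gamma:=\nu(u-v-r/10)\in[\tfrac1{10}r^{-0.1},\,r^{-0.1}].$$

The Polyak radius at $b_i'$ is $t=(Y+\Gamma)/\sqrt{1+2\nu^2}$. The unconstrained step would end at height $Y-(Y+\Gamma)/(1+2\nu^2)$, which is negative because $\Gamma>2\nu^2Y$. By (9), the step returns to $y=0$. It lowers $u$ and raises $v$ by the same amount, namely
$$\sqrt{(t^2-Y^2)/2}=(1+o(1))\sqrt{Y\Gamma}\in[\tfrac15r^{0.2},\,2r^{0.2}],$$
where $o(1)$ is uniform in $i$ and $K$ as $r\to\infty$.

Neither $u$ nor any $z_j$ increases during these steps. Over at most $N$ hops, (18) gives the following totals:

- $v$ rises by at most $r/20$;
- $u$ falls by at most $r/20+Nr\beta\le r/20+r^{0.8}$;
- $\psi$ falls by at most $Nr\|\nabla\psi\|^2+\beta r/20\le r^{-0.1}+\alpha_0$;
- each $z_j$ falls by at most $Nrc_j\le r^{-0.1}$.

For large $r$ these bounds imply (19), which closes the induction.

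The only negative coefficient of $\ell_j$ is the coefficient $-\gamma_j$ of $z_j$. So (18) and the last bound also give
$$\ell_j\le y+0.96\qquad\text{at all the points }b_i,\,b_i'\quad(0\le j<n).\tag{20}$$
Finally, $r/250\le v(b_{N-1})\le v(b_N)\le r/20$.

**Step 3: The last piece.** Add $\ell^\to=\lambda(v-w)-1$, where
$$\lambda=\frac{2+\ell^\uparrow(b_{N-1})+\ell^\uparrow(b_N)}{v(b_{N-1})+v(b_N)}\in\Big[\frac{30}r,\frac{500}r\Big].$$
With this choice, $\ell^\to-\ell^\uparrow$ takes opposite values at $b_{N-1}$ and $b_N$. It increases by at least $\lambda$ from each $b_i$ to the next, since $v$ rises by at least $1$ and $\psi$ falls. Therefore
$$\ell^\uparrow-\ell^\to\ge15/r\ \text{ at }b_0,\dots,b_{N-1},\qquad\ell^\to-\ell^\uparrow\ge15/r\ \text{ at }b_N.\tag{21}$$

**Step 4: The intended piece wins at every point.** For large $r$,
$$\|\nabla\ell^\downarrow-e_y\|\le7\sigma,\qquad\|\nabla\ell^\uparrow-\nabla\ell^\to\|\le2\sigma.$$
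We check the comparisons not covered by Lemma 8.

- *At the origin, $\ell_\star$ wins.* There $\ell^\uparrow=-1/50$, $\ell^\to=-1$ and $\ell^\downarrow\le-r^{-0.1}/10$. The last lead suffices because $(7\sigma)^q\le49/r$.

- *At $x_k$ with $k<n$, $\ell_k$ wins.* There $\psi=\alpha_k$ by (12), so $\ell^\uparrow=\alpha_k-1/50$ and $\ell^\to=-1$. Recall that $\alpha_k\ge\alpha_0/2$, which decays only as a power of $\log r$. Hence $\ell^\downarrow\le2r^{-0.1}\le\alpha_k/2$, while $\|\nabla\ell^\downarrow-\nabla\ell_k\|^q\le(7\sigma+\frac54\gamma_k)^q\le\alpha_k^p\le\alpha_k$.

- *At $b_i'$, $\ell^\downarrow$ wins.* Its value is at least $(1+6\sigma)Y\ge Y+3$. By (19), (20) and (21), every other piece is at most $Y+1$.

- *At $b_i$, the winner is $\ell^\uparrow$ if $i<N$ and $\ell^\to$ if $i=N$.* We have $\ell^\uparrow\ge0.97$, and all pieces other than these two are at most $0.96$. Between these two, (21) suffices because $(2\sigma)^q\le4/r$.

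**Step 5: The jump.** All these points have $w=0$. So Local LMO at the Polyak radius on (10) visits
$$x_0,\dots,x_n=b_0,\ b_0',\ b_1,\ \dots,\ b_N,$$
and it reaches $b_N$ at time $n+2N=K-1$. The last step is an unconstrained Polyak step for $\ell^\to$. It ends at $w=\ell^\to(b_N)/(2\lambda)\ge r/2000$. Since $F\ge0$ on $\mathcal X$,
$$a_0=\alpha_0,\qquad a_K\ge(r/2000)^p/p.\tag{22}$$

### C.5 Completing the proof

Each of the three instances belongs to $\mathcal P(L_0,1,2r)$. Given $L,G,R$, set
$$s=(L_0G/L)^{1/\vartheta},\qquad r=\frac R{2s}=\frac12(\Lambda/L_0)^{1/\vartheta}.$$
Replace $f$ by $x\mapsto Gs\,f(x/s)$ and $x_0$ by $sx_0$. The new problem belongs to $\mathcal P(L,G,R)$. Its iterates are multiplied by $s$ and its gaps by $Gs$. Choose $\Lambda_0$ so large that $r$ meets the requirements above and $\log r\asymp\log\Lambda$. Here and below, $\asymp$ hides constants depending only on $\vartheta$.

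Instances II and III together cover every $K\ge1$ up to the right side of (17), which is of order $K_\star$. Their final gaps are at least a constant multiple of
$$Gs\,r^p=\frac L{L_0}\Big(\frac R2\Big)^p.$$
This proves the lower bound in part 1.

For $K\ge CK_\star$, Instance I applies. By (16), its final gap is at least a constant multiple of $Gs\,(r^2/K)^{1/(2-\vartheta)}\asymp\rho_K$. This proves the lower bound in part 2.

Finally, by (22), Instance III starts with gap $Gs\,\alpha_0\asymp\varepsilon_\star$. This proves the second claim of part 3. ∎
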